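\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\lcc}{\operatorname{lcc}}
\newcommand{\Up}{\operatorname{Up}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1\textwidth}}

\begin{document}

\title{Recovering Block Families from Conflict Graphs:\\ Reductions, Degree Bounds, and Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
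We study the recovery of a hypergraph from its conflict graph: given a graph, cover its edges by cliques so that every vertex lies in few of them. Equivalently, the graph is to be represented as the line graph of a hypergraph of small rank. Deciding whether $k$ cliques per vertex suffice is NP-complete already for $k=4$, and earlier recovery algorithms for $k\ge3$ need extra assumptions such as linearity or randomness. We show that a polynomial loss in $k$ removes all such assumptions. If an $n$-vertex graph has a cover with $k$ cliques per vertex, then a cover with $O(k^4)$ cliques per vertex can be found in expected time $f(k)\,n^{O(1)}$. The cover represents the graph exactly, and its degree does not depend on $n$. We also determine which graphs have such covers. The optimal degree is bounded on a hereditary class if and only if the class excludes large stars, cocktail-party graphs, co-bipartite half graphs, and pairs of cliques joined by a $C_4$-free graph of large minimum degree.
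\end{abstract}

\noindent\textbf{ACM CCS:} Theory of computation---Approximation algorithms analysis; Fixed parameter tractability. Mathematics of computing---Hypergraphs.

\section{Introduction}

The conflict graph of a block family joins two vertices whenever some block contains both. Its independent sets are the strong independent sets of the family. The family can be a far more economical description: if each of $n$ vertices lies in at most $k$ blocks, then $kn$ incidences encode a graph that may have quadratically many edges. Locality-sensitive hashing with $k$ bands produces families of this kind.

Wu and Cong \cite{wucong} develop reductions, upper-bound certificates, and a greedy solver that work on the incidence lists of a block family. They close by asking how a useful family can be recovered when only a graph is given. We answer this question with usefulness measured by the maximum number of blocks at a vertex, which controls both the size of the incidence lists and the quality of a covering certificate. The least possible value is the \emph{local clique cover number} $\lcc(G)$ \cite{jmo}. It is also the least rank of a hypergraph whose line graph is $G$.

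The main result is a worst-case recovery theorem (Theorem~\ref{thm:recovery}). \emph{From any graph $G$ with $\lcc(G)\le k$, one can compute, in expected time $f(k)n^{O(1)}$, a block family with conflict graph exactly $G$ in which every vertex lies in $O(k^4)$ blocks.} For fixed $k\ge3$, we know of no earlier polynomial-time algorithm that guarantees a degree bounded by any function of $k$ on all such graphs. A second result (Theorem~\ref{thm:obstructions}) describes the scope of the first: $\lcc(G)$ is large if and only if $G$ contains a large induced member of one of four explicit families.

The algorithm does not try to identify the hidden blocks, which need not be unique. It runs dominance reduction in reverse, adding new nodes that stand for what many vertices have in common. The graph does not reveal whether a given addition agrees with the hidden family. We show that almost all additions do, and that the others are either harmless or repaired by restarting one vertex. What remains is a covering problem of bounded degree, which can be rounded with a loss independent of $n$.

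Ordinary line graphs have classical characterizations and recovery algorithms \cite{krausz,beineke,rouss}. Lov\'asz \cite{lovasz} raised the problem for higher rank, and Poljak, R\"odl, and Turz\'ik \cite{prt} proved that deciding $\lcc(G)\le4$ is NP-complete. Positive results concern linear hypergraphs under degree assumptions \cite{nrss,zverovich}, or random hypergraphs \cite{cstz}. In the worst case, Chen, Song, Tao, and Zhang \cite{cstz} obtain a factorization that may err on $\varepsilon n^2$ pairs. Table~\ref{tab:compare} compares these guarantees with ours.

\begin{table}[t]
\centering
\caption{Approaches to representing a graph by a block family of small degree.}
\label{tab:compare}
\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}P{0.19}P{0.23}P{0.26}P{0.26}@{}}
\toprule
Approach & Input & Guarantee & Limitation \\
\midrule
Line graphs \cite{krausz,beineke,rouss} & Line graph of a graph. & Exact characterization and recovery. & Degree two; recognition is NP-complete at degree four \cite{prt}. \\
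\midrule
Linear hypergraphs \cite{nrss,zverovich} & Graph of large minimum edge-degree. & Finite list of forbidden induced subgraphs. & Two blocks share at most one vertex. \\
\midrule
Tensor methods \cite{cstz} & Random incidence sets. & The hidden family, with high probability. & Average case. \\
\midrule
Dense CSP rounding \cite{cstz} & Any graph. & Additive error $\varepsilon n^2$, in quasipolynomial time for fixed $k$. & The conflict graph may change. \\
\midrule
This work & Any graph with $\lcc(G)\le k$. & Exact representation of degree $O(k^4)$. & Polynomial loss in $k$; time $f(k)n^{O(1)}$. \\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have precedents. Replacing a sunflower by its kernel is Razborov's plucking step \cite{razborov}; here it must be done without seeing the sets. Rounding column-sparse programs with a loss independent of their dimension is an established technique \cite{llrs}. The obstruction theorem uses a theorem of McCarty \cite{mccarty} and the semi-ladders of \cite{fpst}, and its form was suggested by the dichotomy between weak normality and pseudoplanes in stability theory \cite{pillay}. The closest combinatorial work finds dense patches in graphs without dense induced $C_4$-free subgraphs \cite{hmst}, and studies blocky matrices and the factorization norm \cite{hhh,bht}. Signed combinations of blocky matrices do not yield clique covers: cocktail-party graphs have bounded blocky rank and unbounded $\lcc$.

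\section{Problem Formulation and Preliminaries}

Let $G=(V,E)$ be a finite graph with $n$ vertices. Write $u\sim v$ if $u$ and $v$ are equal or adjacent, and put $N[v]:=\{u:u\sim v\}$. Two vertices are \emph{twins} if they have the same closed neighborhood. For a block family $\mathcal B$ on $V$, we follow \cite{wucong} and write $I(v)$ for the set of indices of the blocks containing $v$. We call it the \emph{support} of $v$.

\begin{definition}[Realization and degree]
A block family \emph{realizes} $G$ if, for all $u,v\in V$,
\[
u\sim v\quad\Longleftrightarrow\quad I(u)\cap I(v)\ne\varnothing .
\]
Its \emph{degree} is $\max_v|I(v)|$, and $\lcc(G)$ is the least degree of a realization.
\end{definition}

A realization is thus a family of cliques covering all vertices and edges. It is determined by its supports, and it restricts to every induced subgraph.

\begin{example}[Running example: two bands]
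\label{ex:grid}
Let $V$ be a square grid, with two cells adjacent when they share a row or a column. The rows and columns form a realization of degree $2$, although the degrees in $G$ are unbounded.
\end{example}

We use five published results.
\begin{enumerate}[leftmargin=2.8em,label=(T\arabic*),itemsep=0.15em]
\item \textbf{Erd\H os--Rado \cite{er}.} Among more than $k!(m-1)^k$ distinct sets of size at most $k$, there are $m$ whose pairwise intersections all equal one set, the kernel.
\item \textbf{Skew Bollob\'as inequality \cite{frankl}.} Let $P_1,Q_1,\dots,P_r,Q_r$ be sets of size at most $a$, where $a\ge1$. If $P_i\cap Q_i=\varnothing$ for all $i$ and $P_i\cap Q_j\ne\varnothing$ for all $i<j$, then $r\le\binom{2a}{a}<4^a$.
\item \textbf{Beck--Fiala \cite{bf}.} If a $0/1$ matrix $A$ has at most $t$ ones in each column, then every rational vector $z$ can be rounded, each coordinate up or down and in polynomial time, to an integer vector $z'$ with $\|Az-Az'\|_\infty\le t$.
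\item \textbf{Moser--Tardos \cite{mt}.} Consider finitely many events determined by independent random variables. Suppose each has probability at most $p$ and shares variables with at most $D$ events, itself included. If $3pD\le1$, then resampling finds an outcome avoiding all events in an expected polynomial number of steps.
\item \textbf{McCarty \cite{mccarty}.} For all $h,t$ there is $q$ such that every bipartite graph of average degree at least $q$ contains $K_{h,h}$ or an induced $C_4$-free subgraph of minimum degree at least $t$.
\end{enumerate}

\section{Reductions to a Demand Graph of Bounded Degree}

This section reduces the edges of $G$ to a sparse set of demands. Fix $k\ge2$ and put
\begin{equation}
m:=k^4\,4^k+1,\qquad \Delta:=k!\,m^k=2^{O(k^2)}.
\end{equation}

\begin{definition}[State]
A \emph{state} consists of a graph $G^+$ containing $G$ as an induced subgraph and, for each $v\in V$, an ordered list $\Lambda(v)$ of distinct vertices of $G^+$ that ends with $v$ and satisfies
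\begin{equation}
\label{eq:dom}
N[a]\subseteq N[v]\qquad\forall a\in\Lambda(v).
\end{equation}
The vertices of $G^+$ are called \emph{nodes}. In this section and the next, neighborhoods and twins refer to $G^+$. A node of a list is \emph{active} if its closed neighborhood is not contained in the union of those of the preceding nodes.
\end{definition}

\begin{definition}[Critical pairs and demand graph]
Let $u,v\in V$, possibly equal. A pair $(a,b)$ is \emph{critical} for $(u,v)$ if $a$ is the first node of $\Lambda(u)$ in $N[b]$ and $b$ is the first node of $\Lambda(v)$ in $N[a]$. The vertices of the \emph{demand graph} $H$ are the twin classes $[a]$ of $G^+$. It has an edge $[a][b]$ for every critical pair with $[a]\ne[b]$.
\end{definition}

Both nodes of a critical pair are active. A \emph{class clique} is a set of twin classes whose union is a clique of $G^+$. Suppose that every list has at most $k$ active nodes, and let $\mathcal C$ be a family of class cliques such that every edge of $H$ lies in a member and every class lies in at most $K$ members.

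\begin{lemma}[Lifting a cover of the demands]
\label{lem:lift}
The family $\mathcal C$ yields a realization of $G$ of degree at most $k(K+1)$.
\end{lemma}

\begin{proof}
Add all one-class cliques to $\mathcal C$. For $C\in\mathcal C$, let $B_C$ be the set of $v\in V$ such that $\Lambda(v)$ has an active node in a class of $C$. If $a\in\Lambda(u)$, $b\in\Lambda(v)$, and $a\sim b$, then two applications of \eqref{eq:dom} give $u\sim v$. Hence $B_C$ is a clique.

Conversely, let $u\sim v$. Among the pairs $a\sim b$ with $a\in\Lambda(u)$ and $b\in\Lambda(v)$, one that minimizes the sum of the two positions is critical. Some $C$ contains $[a]$ and $[b]$, so $u,v\in B_C$. Finally, each of the at most $k$ active nodes of a list accounts for at most $K+1$ blocks.
\end{proof}

\begin{algorithm}[Demand Reduction with Restarts]
\label{alg:reduce}
Start with $G^+=G$ and $\Lambda(v)=(v)$ for all $v$. While some class $[b]$ has more than $\Delta$ neighbors in $H$, perform the following round. Fail if more than $k^2n$ rounds are needed.
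\begin{enumerate}[leftmargin=1.6em,itemsep=0.15em]
\item From the critical pairs at $[b]$, take $\Delta+1$ pairwise non-twin nodes $a_i$, where $a_i$ is the first node of some list $\Lambda(u_i)$ in $N[b]$.
\item By exhaustive search, find $m$ of them, say $a_1,\dots,a_m$, that are pairwise adjacent and such that every node lies in all, or in at most $k$, of the sets $N[a_i]$. Fail if there are none. Put $N^*:=\bigcap_{i\le m}N[a_i]$.
\item Add new nodes $c_1,\dots,c_m$, adjacent to each other and to the nodes of $N^*$. Insert $c_i$ into $\Lambda(u_i)$ immediately before $a_i$.
\item \textbf{Restart} every list that has more than $k^2$ nodes or more than $k$ active nodes, by setting $\Lambda(v)\leftarrow(v)$. No node is deleted from $G^+$.
\end{enumerate}
\end{algorithm}

The vertices $u_i$ are distinct, since $u_i$ and $b$ determine $a_i$. Each round preserves \eqref{eq:dom}. Indeed, if old nodes satisfy $N[a]\subseteq N[v]$ and $a\in N^*$, then $v\in N^*$. Moreover $a_i\in N^*$, so $N[c_i]\subseteq N[a_i]$.

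\begin{example}[Running example: inserted nodes]
In Example~\ref{ex:grid}, the first round selects $m$ cells of one row or one column, and the new nodes are adjacent to that line only. Once a list contains a row node and a column node, its final entry is inactive and generates no demands.
\end{example}

For the analysis, suppose that $G^+$ has a realization of degree at most $k$ at the start of a round. The algorithm does not know this realization.

\begin{lemma}[Most insertions agree with the hidden family]
\label{lem:round}
Step~2 succeeds. For any choice made there, the realization extends to the new nodes, with degree at most $k$ and with the old supports unchanged, so that
\begin{equation}
\label{eq:faithful}
I(c_i)\subsetneq I(a_i)
\end{equation}
for all but at most $k^24^k$ values of $i$.
\end{lemma}

\begin{proof}
The $\Delta+1$ supports are distinct, so by (T1) some $m$ of them form a sunflower. A support that meets the kernel meets all $m$, and any other support meets at most $k$. Since $I(b)$ meets all $m>k$, the kernel is nonempty and the $m$ nodes are pairwise adjacent. Thus Step~2 succeeds.

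Now take any outcome of Step~2. Call an index \emph{popular} if it lies in more than $k$ of $I(a_1),\dots,I(a_m)$, and let $Z_i$ be the set of popular indices in $I(a_i)$. Every node with a popular index lies in $N^*$. Conversely, let $w\in N^*$. If $I(w)$ misses $Z_i$, then it meets $I(a_i)$ in an unpopular index. Hence $I(w)$ misses $Z_i$ for at most $k^2$ values of $i$.

Call $i$ \emph{deficient} if some $w_i\in N^*$ has $I(w_i)\cap Z_i=\varnothing$. Repeatedly select a remaining deficient $i$ and discard every $j$ with $I(w_i)\cap Z_j=\varnothing$. Each selection discards at most $k^2$ values, including $i$. The selected pairs $(I(w_i),Z_i)$ satisfy (T2), so fewer than $k^24^k$ values are deficient.

Set $I(c_i):=Z_i$ when $i$ is not deficient. When $i$ is deficient, give $c_i$ the support $Z_j$ for any nondeficient $j$. An old node then meets a new support exactly when it lies in $N^*$. If $i,j$ are not deficient, then $a_j\in N^*$, so $I(a_j)$ meets $Z_i$. The common index is popular, so $Z_j$ meets $Z_i$. The extension is therefore a realization.

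Finally, if $i$ is not deficient and $Z_i=I(a_i)$, then $N[a_i]=N^*$ before the round. This holds for at most one $i$, because the $a_i$ are not twins.
\end{proof}

\begin{remark}[Why exceptions occur]
Let $I(a_1)=\{1,2\}$ and $I(a_i)=\{1,3,p_i\}$ for $i\ge2$, and let the other nodes have supports $\{2,3\}$, $\{2\}$, and $\{p_i\}$. Then $N^*$ consists of the nodes containing $1$ or $3$, and no subset of $I(a_1)$ has this neighborhood. The restart rule keeps such exceptions from accumulating.
\end{remark}

\begin{proposition}[Termination of demand reduction]
\label{prop:terminate}
If $\lcc(G)\le k$, then Algorithm~\ref{alg:reduce} does not fail. In its final state, $\lcc(G^+)\le k$, every list has at most $k$ active nodes, and $H$ has maximum degree at most $\Delta$.
\end{proposition}

\begin{proof}
Extend a fixed realization round by round using Lemma~\ref{lem:round}. It remains to bound the number of rounds. Call a list \emph{clean} if all insertions since its creation or latest restart satisfied \eqref{eq:faithful}.

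We first show that a clean list $\Lambda(v)$ is never restarted. All its supports lie in $I(v)$, and each active node has an index absent from the preceding nodes. So at most $k$ nodes are active. To bound the length, let $a(e)$ be the first node of the list whose support contains $e$, and consider
\[
\sum_{e\in I(v)}|I(a(e))|\ \in\ \{1,\dots,k^2\}.
\]
An insertion satisfying \eqref{eq:faithful} can change $a(e)$ only from $a_i$ to $c_i$. It does so for every $e$ in the nonempty set $I(c_i)\cap I(b)$, since no node before $a_i$ was in $N[b]$. The sum strictly decreases, so the list has at most $k^2$ nodes.

Define
\[
\Phi:=\sum_{v\in V}|\Lambda(v)|\;-\;k^2\cdot\#\{v:\Lambda(v)\text{ is not clean}\}.
\]
Step~3 raises $\Phi$ by at least $m-k^2\cdot k^24^k=1$. A restart shortens an unclean list by at most $k^2$ and makes it clean, so it does not lower $\Phi$. Initially $\Phi=n$, and after every round $\Phi\le k^2n$. Hence there are fewer than $k^2n$ rounds.
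\end{proof}

\section{Degree Bounds for Recovered Block Families}

\subsection{Small Cliques Suffice}

A bound on the degree of $H$ is not yet enough, because one hidden block could serve an unbounded number of demands. The next lemma rules this out. Put
\[
s:=4^{k^2+1}\Delta^2=2^{O(k^2)},
\]
and call a class clique a \emph{candidate} if it has at most $s$ classes and induces a connected subgraph of $H$. Consider the final state of Algorithm~\ref{alg:reduce}.

\begin{lemma}[Cover by candidates]
\label{lem:local}
If $\lcc(G)\le k$, then some family of candidates covers every edge of $H$ and contains each class in at most $k$ members.
\end{lemma}

\begin{proof}
Fix a realization of $G^+$ of degree at most $k$ and a representative of each twin class. For an index $e$, let $H_e$ be the set of edges of $H$ both of whose representatives have $e$ in their supports. Let $C_e$ be the set of ends of these edges. The sets $C_e$ are class cliques, they cover the edges of $H$, and each class lies in at most $k$ of them. Splitting $C_e$ into the components of $H[C_e]$ preserves these properties. It suffices to prove $|C_e|\le s$.

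Greedily choose from $H_e$ an induced matching of $H$ with $r\ge|H_e|/(2\Delta^2)$ edges. Let its $i$-th edge come from a pair $(a_i,b_i)$ that is critical for $(u_i,v_i)$. Let $U_i$ be the union of the supports of the active nodes before $a_i$ in $\Lambda(u_i)$, and define $U_i'$ in the same way for $b_i$ in $\Lambda(v_i)$. Set
\[
P_i:=(U_i\times\{1\})\cup(I(a_i)\times\{2\}),\qquad
Q_i:=(I(b_i)\times\{1\})\cup(U_i'\times\{2\}).
\]
Since $a_i$ and $b_i$ are themselves active, both sets have size at most $k^2$. Criticality gives $P_i\cap Q_i=\varnothing$.

Let $i\ne j$. We have $a_i\sim b_j$ because $C_e$ is a class clique. The classes $[a_i]$ and $[b_j]$ are distinct and nonadjacent in $H$, so $(a_i,b_j)$ is not critical for $(u_i,v_j)$. Thus either the first node of $\Lambda(u_i)$ in $N[b_j]$ precedes $a_i$, or the first node of $\Lambda(v_j)$ in $N[a_i]$ precedes $b_j$. That node is active, so $P_i\cap Q_j\ne\varnothing$.

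By (T2), $r<4^{k^2}$. Therefore $|C_e|\le2|H_e|\le4\Delta^2r\le s$.
\end{proof}

\subsection{Rounding and Recovery}

Consider the following linear system, with a variable $z_C\ge0$ for each candidate:
\begin{equation}
\label{eq:lp}
\sum_{C\ni[a],[b]}z_C\ge1\quad\forall\,[a][b]\in E(H),
\qquad
\sum_{C\ni[a]}z_C\le k\quad\forall\,[a]\in V(H).
\end{equation}
Put $\lambda:=\lceil\ln(9ks^4)\rceil$. Then $\lambda=O(k^2)$ and $\lambda\le s^2$.

\begin{lemma}[Rounding with a loss independent of $n$]
\label{lem:rounding}
From a rational solution of \eqref{eq:lp}, one can find in expected polynomial time a family of candidates that covers every edge of $H$ and contains each class in at most $18k\lambda$ members.
\end{lemma}

\begin{proof}
Each variable occurs in at most $\binom s2+s\le s^2$ constraints. Apply (T3) to the vector $2s^2z$, and read the result as a multiset of candidates. Every edge of $H$ lies in at least $s^2$ members of this multiset, and every class lies in at most $(2k+1)s^2\le3ks^2$ members.

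Keep each member independently with probability $\lambda/s^2$. An edge is left uncovered with probability at most $\exp(-\lambda)$. The number of kept members at a class has mean at most $3k\lambda$. By the Chernoff bound, it exceeds $18k\lambda$ with probability at most $2^{-18k\lambda}\le\exp(-\lambda)$.

Each of these bad events depends on at most $3ks^2$ members, and each member affects at most $s^2$ events. Since $3\exp(-\lambda)\cdot3ks^4\le1$, (T4) applies.
\end{proof}

\begin{algorithm}[Block Recovery]
\label{alg:recover}
Given $G$ and $k\ge2$, proceed as follows.
\begin{enumerate}[leftmargin=1.6em,itemsep=0.15em]
\item Run Algorithm~\ref{alg:reduce}. If it fails, report $\lcc(G)>k$.
\item Enumerate the candidates and solve \eqref{eq:lp}. If it is infeasible, report $\lcc(G)>k$.
\item Round the solution by Lemma~\ref{lem:rounding}, and output the block family of Lemma~\ref{lem:lift}.
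\end{enumerate}
\end{algorithm}

\begin{theorem}[Recovery with polynomial degree]
\label{thm:recovery}
For every $n$-vertex graph $G$ and every $k\ge2$, Algorithm~\ref{alg:recover} either correctly reports that $\lcc(G)>k$, or outputs a realization of $G$ of degree $O(k^4)$. Its answer is always correct, and its expected running time is $f(k)\,n^{O(1)}$ with $f(k)=2^{2^{O(k^2)}}$.
\end{theorem}

\begin{proof}
If $\lcc(G)\le k$, then Step~1 succeeds by Proposition~\ref{prop:terminate}, and \eqref{eq:lp} is feasible by Lemma~\ref{lem:local}. Hence every negative report is correct.

Whenever Step~3 is reached, \eqref{eq:dom} holds and the restart rule ensures that every list has at most $k$ active nodes. Lemmas~\ref{lem:rounding} and~\ref{lem:lift} then give a realization of degree at most $k(18k\lambda+1)=O(k^4)$. The running time is verified in Proposition~\ref{prop:cost}.
\end{proof}

\section{Characterization of Graphs with Bounded Block Degree}

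We now determine the graphs to which Theorem~\ref{thm:recovery} applies with a bounded value of $k$. The argument is independent of the previous two sections.

\begin{definition}[Obstructions]
\label{def:obs}
An \emph{obstruction of order $t$} is one of the following graphs:
\begin{enumerate}[leftmargin=2em,label=(\roman*),itemsep=0.1em]
\item the star $K_{1,t}$;
\item the cocktail-party graph, formed by disjoint cliques $\{x_1,\dots,x_t\}$ and $\{y_1,\dots,y_t\}$ with $x_i\sim y_j$ if and only if $i\ne j$;
\item the co-bipartite half graph, formed by the same cliques with $x_i\sim y_j$ if and only if $i<j$;
\item two disjoint nonempty cliques such that the edges between them form a $C_4$-free bipartite graph of minimum degree at least $t$.
\end{enumerate}
\end{definition}

We first reduce to the edges between two cliques. We then cover those edges fractionally, and finally convert the fractional cover into an integral one.

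\subsection{Closed Sets and Reduction to Two Cliques}

A \emph{closed set} of $G$ is an intersection of one or more sets $N[v]$. In a bipartite graph $F$ with sides $X,Y$, a closed set is an intersection of one or more open neighborhoods $N(v)$ of vertices on the same side. In both settings, the \emph{height} is the largest number of sets in a chain of closed sets. Statements about closed sets of $F$ always concern one side.

Fix an upper bound $h\ge2$ on the height. A \emph{flower} is a family of at least $h$ distinct closed sets, any $h$ of which have the same intersection. This intersection is the \emph{kernel}. Thus a point outside the kernel lies in fewer than $h$ members.

\begin{lemma}[Existence of flowers]
\label{lem:flower}
For $r\ge h$, every family $\mathcal F$ of at least $2^{hr}$ distinct closed sets contains a flower with $r$ members.
\end{lemma}

\begin{proof}
While some closed set $Z\supsetneq\bigcap\mathcal F$ is contained in at least $2^{-r}|\mathcal F|$ members, replace $\mathcal F$ by these members. The intersection grows each time, so this happens at most $h-1$ times. At the end $|\mathcal F|\ge2^r$. Put $Z_0:=\bigcap\mathcal F$.

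Choose $r$ distinct members in turn, each containing no intersection of earlier choices other than $Z_0$. There are fewer than $2^{r-1}$ such intersections, and together they exclude less than half of $\mathcal F$, so the choice is possible. If $h$ chosen members had an intersection larger than $Z_0$, their successive intersections and $Z_0$ would form a chain of $h+1$ closed sets.
\end{proof}

\begin{lemma}[Reduction to two cliques]
\label{lem:two}
For every $t$ there are $h$ and $\kappa$ with the following property. If $G$ has no induced obstruction of order $t$ and type \textup{(i)--(iii)}, then $G$ has height at most $h$. Moreover, its edges can be covered by vertex sets, each a union of two cliques, with every vertex in at most $\kappa^2$ of these sets.
\end{lemma}

\begin{proof}
Given closed sets $Z_0\supsetneq\dots\supsetneq Z_r$, choose $y_i\in Z_{i-1}\setminus Z_i$ and a vertex $x_i$ with $Z_i\subseteq N[x_i]$ and $y_i\notin N[x_i]$. Then $x_i\not\sim y_i$, and $x_i\sim y_j$ for $i<j$. The $x_i$ are distinct, as are the $y_i$, so at least a third of the pairs $\{x_i,y_i\}$ can be chosen disjoint.

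If $r$ is large in terms of $t$, Ramsey's theorem gives $t+1$ of these pairs on which each of the adjacencies $x_ix_j$, $y_iy_j$, $y_ix_j$, for $i<j$, is constant. The $x_i$ form a clique, since otherwise the last $y_j$ is the center of an induced $K_{1,t}$. Likewise the $y_i$ form a clique. This gives an obstruction of type (ii) or (iii). Hence the height is at most some $h=h(t)\ge2$.

Let $\mathcal K$ be the smallest family that contains every $N[v]$ and every nonempty kernel of a flower formed by $ht$ of its members. Put $\Up(Z):=\{v:Z\subseteq N[v]\}$. For $Z\in\mathcal K$ and any set $T$ of fewer than $t$ vertices outside $Z$, some $v\in\Up(Z)$ has $N[v]\cap T=\varnothing$. This is clear for $Z=N[v]$. It passes to kernels by induction, because some member of the flower avoids $T$.

We claim that $\Up(Z)\subseteq Z$ for $Z\in\mathcal K$. Otherwise take $v_1\in\Up(Z)\setminus Z$, and successively choose $v_2,\dots,v_t\in\Up(Z)$ whose closed neighborhoods avoid the earlier choices. Each of them lies outside $N[v_1]\supseteq Z$, so the process can continue. Together with a vertex of $Z$, the $v_i$ induce $K_{1,t}$. The claim follows, and it implies that $\Up(Z)$ is a clique.

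Let $\mathcal K_v$ consist of the members of $\mathcal K$ that are minimal subject to containing $v$. The kernel of a flower formed by $ht$ of them would contradict minimality. Hence $|\mathcal K_v|<\kappa:=2^{h^2t}$. For each $Z\in\mathcal K$, fix a minimal member $\rho(Z)$ of $\mathcal K$ contained in $Z$.

For an edge $uv$, choose $Z\in\mathcal K_v$ with $Z\subseteq N[u]$ and $Z'\in\mathcal K_u$ with $Z'\subseteq N[v]$. Label the edge by $\{\rho(Z),\rho(Z')\}$. Since $u\in\Up(\rho(Z))\subseteq\rho(Z)$, we have $\rho(Z)\in\mathcal K_u$. So at most $\kappa^2$ labels occur at $u$. The ends of the edges with a given label lie in the two cliques $\Up(\rho(Z))$ and $\Up(\rho(Z'))$. These sets of ends form the required cover.
\end{proof}

\subsection{Greedy Biclique Packing}

A \emph{packing} in a bipartite graph is a family of vertex-disjoint complete bipartite subgraphs, or \emph{bicliques}. Let $F$ have sides $X,Y$, height at most $h$, and no induced $C_4$-free subgraph of minimum degree at least $t$. Take $q\ge h$ from (T5). Define $L:=2^{h(q+1)+1}$, $W_0:=1$, and
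\begin{equation}
C_j:=60L^2W_j,\qquad M_j:=C_j\,2^{2C_j+2},\qquad W_{j+1}:=12LW_j\,2^{2^LM_j}.
\end{equation}

Let $\Omega$ be a nonempty finite multiset of edges $\omega=x_\omega y_\omega$, called \emph{tokens}. Initially all tokens are \emph{live}. Each has a \emph{history}, which is an initially empty sequence of vertices. A token whose history has length $j$ has \emph{stage} $j$ and \emph{weight} $W_j$. A vertex is live if it is an end of a live token. The \emph{shadow} of $y\in Y$ is the set of live tokens with $x_\omega\in N(y)$. Shadows of vertices of $X$ are defined symmetrically.

\begin{algorithm}[Greedy Layered Packing]
\label{alg:pack}
While live tokens remain, perform the following step.
\begin{enumerate}[leftmargin=1.6em,itemsep=0.15em]
\item Choose as \emph{pivot} a live vertex whose shadow has maximum weight $\theta$. We describe the step for a pivot $y\in Y$; the other case is symmetric. Let $j$ be the stage carrying the most weight in the shadow, and let $A$ be the set of its tokens of stage $j$.
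\item For $\omega\in A$, let $\mathcal Z(\omega)$ be the set of kernels of flowers that consist of $N(y)$ and the neighborhoods of $q-1$ vertices of $Y$ from the history of $\omega$. A kernel is \emph{rare} if it belongs to $\mathcal Z(\omega)$ for fewer than $|A|/M_j$ tokens $\omega\in A$.
\item \textbf{Freeze.} If at least half of the tokens of $A$ have a rare kernel, mark these tokens as frozen, remove the whole shadow, and end the step.
\item Otherwise, among the tokens of $A$ with no rare kernel, take a largest set $A'$ on which $\mathcal Z(\omega)$ is constant. Put
\[
D:=\bigcap_{\omega\in A'}N(x_\omega),\qquad A'':=\{\omega\in A':y_\omega\in D\}.
\]
Let $T$ consist of the shadow and all live tokens with $y_\omega\in D$.
\begin{enumerate}[leftmargin=1.8em,itemsep=0.1em,label=(\alph*)]
\item \textbf{Capture.} If $|A''|\ge|A'|/2$, output the biclique spanned by the ends of the tokens in $A''$, and remove $T$.
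\item \textbf{Promote.} Otherwise append $y$ to the histories of the tokens in $A'\setminus A''$, and remove the rest of $T$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

After a step, its pivot is not live, and neither is any vertex of $D$ or of the output biclique. So no pivot is repeated, the algorithm terminates, and the output is a packing.

\begin{proposition}[Fractional cover]
\label{prop:fractional}
The output covers at least $|\Omega|/W_L$ tokens. Consequently, $F$ has a random packing that covers each edge with probability at least $1/W_L$.
\end{proposition}

\begin{proof}
The second statement follows from the first by the minimax theorem, since $\Omega$ can represent any rational distribution on the edges. We prove the first in three parts.

\emph{Every stage is less than $L$.} A history of length $L$ would contain $2^{h(q+1)}$ vertices of one side, say $Y$. Their neighborhoods are distinct, because a vertex with the same neighborhood as a promoting pivot lies in $D$ at that step. By Lemma~\ref{lem:flower}, some $y_1,\dots,y_{q+1}$, listed in chronological order, have neighborhoods forming a flower with kernel $Z$. The first $q$ of these sets form a flower with the same kernel. At the step with pivot $y_q$, every $\omega\in A'$ therefore had $Z\in\mathcal Z(\omega)$. Now $x_\omega$ is adjacent to the pivot and to all vertices of $Y$ in its history, so $x_\omega\in Z\subseteq N(y_{q+1})$. Thus $y_{q+1}\in D$, and it could not have been a later pivot.

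\emph{Weight accounting.} In each step $|A|\ge\theta/(LW_j)$. A token has at most $2^L$ kernels, so at most $2^LM_j$ kernels are not rare. In Step~4 this gives
\[
\frac{|A'|}{2}\ge\frac{|A|}{4\cdot2^{2^LM_j}}\ge\frac{3\theta}{W_{j+1}}.
\]
The set $T$ has weight at most $2\theta$, because $D$ lies in the neighborhood of a live vertex. Hence a promotion raises the live weight by at least $\theta$, while any other step lowers it by at most $2\theta$.

Let $\Theta_{\rm f},\Theta_{\rm c},\Theta_{\rm p}$ be the sums of $\theta$ over the freezing, capturing, and promoting steps, and let $\Theta$ be their total. The live weight goes from $|\Omega|$ to $0$, so $|\Omega|+\Theta_{\rm p}\le2(\Theta_{\rm f}+\Theta_{\rm c})$. Equivalently,
\[
3\Theta_{\rm c}\ge|\Omega|+\Theta-3\Theta_{\rm f}.
\]
At least $3\Theta_{\rm c}/W_L$ tokens are captured. It therefore suffices to prove $\Theta_{\rm f}\le\Theta/3$.

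\emph{Few tokens are frozen.} Suppose $\Theta_{\rm f}>\Theta/3$. For some side, say $Y$, and some stage $j$, the freezing steps with that pivot side and stage contribute at least $\Theta/(6L)$. The set $\Omega^*$ of tokens frozen in those steps satisfies
\begin{equation}
\label{eq:frozen}
|\Omega^*|\ge\frac{\Theta}{12L^2W_j}=\frac{5\Theta}{C_j}.
\end{equation}

A step belongs to \emph{epoch} $\ell$ if the least value of $\theta$ up to and including that step lies in $[2^\ell,2^{\ell+1})$. Epochs are intervals of time and occur in decreasing order of $\ell$. At the start of epoch $\ell$, the shadow of every live vertex has fewer than $2^{\ell+1}$ tokens. Let $\Omega_\ell$ be the part of $\Omega^*$ frozen in epoch $\ell$, and let $Y_\ell$ be the set of pivots in $Y$ used up to the end of that epoch. Let $J_\ell$ count the pairs $(\omega,y)\in\Omega_\ell\times Y_\ell$ with $x_\omega\in N(y)$.

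Consider a pivot $y\in Y$ with value $\theta$ in epoch $\ell_0$. It contributes less than $2^{\ell_0+1}\le2\theta$ to $J_{\ell_0}$, since $y$ and all of $\Omega_{\ell_0}$ were live when that epoch began. It contributes at most $\theta$ to $\sum_{\ell<\ell_0}J_\ell$, since the tokens counted there were in its shadow at its own step. It contributes at most $2\theta$ to $\sum_\ell2^\ell|Y_\ell|$. Thus $\sum_\ell(J_\ell+2^\ell|Y_\ell|)\le5\Theta$. By \eqref{eq:frozen}, some epoch with $\Omega_\ell\ne\varnothing$ has
\begin{equation}
\label{eq:epoch}
J_\ell+2^\ell|Y_\ell|\le C_j|\Omega_\ell|.
\end{equation}

For $\omega\in\Omega_\ell$, let $S(\omega)\subseteq Y_\ell\cap N(x_\omega)$ be the $q$ pivots of a flower that gave $\omega$ a rare kernel when it was frozen. The set $S(\omega)$ determines the kernel, and its latest pivot determines the freezing step. So fewer than $2^{\ell+1}/M_j$ tokens share one value of $S(\omega)$.

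By \eqref{eq:epoch}, at least half of the tokens of $\Omega_\ell$ have $|N(x_\omega)\cap Y_\ell|\le2C_j$. Averaging over subsets $Y'\subseteq Y_\ell$, we find one for which at least $2^{-2C_j-1}|\Omega_\ell|$ tokens satisfy $N(x_\omega)\cap Y'=S(\omega)$. Let $X'$ contain one vertex $x_\omega$ for each value of $S(\omega)$ among these tokens. Then
\[
|X'|\ge2^{-2C_j-2-\ell}M_j|\Omega_\ell|=C_j2^{-\ell}|\Omega_\ell|\ge|Y'|.
\]
Every vertex of $X'$ has $q$ neighbors in $Y'$, so $F[X',Y']$ has average degree at least $q$.

If $x_\omega,x_{\omega'}\in X'$ have $h$ common neighbors in $Y'$, then $x_{\omega'}$ lies in the kernel of the flower of $S(\omega)$. This gives $S(\omega)\subseteq S(\omega')$, so the two sets are equal and the two vertices coincide. Hence $F[X',Y']$ contains no $K_{h,h}$, and (T5) contradicts the assumption on $F$.
\end{proof}

\subsection{Integral Covers and the Obstruction Theorem}

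A fractional cover alone does not suffice, as cocktail-party graphs show. Bounded height supplies what is missing.

\begin{proposition}[From fractional to integral covers]
\label{prop:integral}
Let $F$ be a bipartite graph of height at most $h$ with a random packing that covers each edge with probability at least $c>0$. Then the edges of $F$ can be covered by bicliques so that the number of bicliques at each vertex is bounded in terms of $h$ and $c$.
\end{proposition}

\begin{proof}
We work with the nonempty closed subsets $Z$ of $Y$. The height bound has two consequences. First, $Z=N(x_1)\cap\dots\cap N(x_h)$ for some vertices $x_i$, with repetitions allowed. Second, $Z$ has a \emph{basis}: a subset of at most $h$ points such that every closed set containing them contains $Z$. To find one, repeatedly add a point of $Z$ outside the smallest closed set containing the points chosen so far. Fix these choices for each $Z$.

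Draw $h$ independent packings. Let $\Pi_i(x)$ be the $Y$-side of the biclique containing $x$ in the $i$-th packing, or $\varnothing$ if there is none. Put $R(Z):=\bigcap_i\Pi_i(x_i)\subseteq Z$. Each $y\in Z$ lies in $R(Z)$ with probability at least $\gamma:=c^h$. In every outcome, any two sets $R(Z)$ and $R(Z')$ are equal or disjoint.

Call a nonempty closed set $Z'\subsetneq Z$ a \emph{parent} of $Z$ if every basis point $y$ of $Z'$ satisfies
\[
\Pr\bigl[y\in R(Z)\text{ and }R(Z)\subseteq Z'\bigr]\ge\gamma/2.
\]
A point of $Z$ is \emph{new} in $Z$ if it lies in no parent of $Z$. Put $r:=\lceil2h^2/\gamma\rceil+2$ and $p:=2^{hr}$.

\emph{Each $Z$ has fewer than $p$ parents.} Otherwise some parents $Z_1,\dots,Z_r$ form a flower with kernel $Z_0$. At least $r-1$ of them differ from $Z_0$ and hence have a basis point $y_i\notin Z_0$. No $h$ of the events $\{y_i\in R(Z)\subseteq Z_i\}$ can occur together, since that would force $R(Z)\subseteq Z_0$. Thus $(r-1)\gamma/2<h$, a contradiction.

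\emph{Each $y$ is new in fewer than $p$ closed sets.} Otherwise $y$ is new in all members of a flower $Z_1,\dots,Z_r$, whose kernel $Z_0$ contains $y$. Fix a basis point $y'$ of $Z_0$, and consider the events $\{y'\in R(Z_i)\not\subseteq Z_0\}$. When several occur, their sets $R(Z_i)$ coincide and contain a point outside the kernel. So fewer than $h$ occur together, and fewer than $2h/\gamma$ have probability above $\gamma/2$. Over all basis points this excludes fewer than $2h^2/\gamma$ values of $i$. Some remaining $i$ has $Z_i\ne Z_0$. Then $Z_0$ is a parent of $Z_i$ containing $y$, a contradiction.

For each $Z$, form the biclique whose $Y$-side is the set of points new in $Z$, and whose $X$-side is the set of $x$ such that $Z$ is reached from $N(x)$ by zero or more parent steps. To cover an edge $xy$, start from $N(x)$ and follow parents containing $y$ until $y$ is new. Each $y$ lies in fewer than $p$ of these bicliques. Each $x$ lies in at most $1+p+\dots+p^{h-1}$.
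\end{proof}

\begin{theorem}[Obstructions to bounded block degree]
\label{thm:obstructions}
There is a function $g$ such that, for every graph $G$ and every $t\ge1$:
\begin{enumerate}[leftmargin=2em,label=(\roman*),itemsep=0.1em]
\item if $G$ has an induced obstruction of order $t$, then $\lcc(G)\ge\frac12\log_2t$;
\item if $G$ has no induced obstruction of order $t$, then $\lcc(G)\le g(t)$.
\end{enumerate}
Hence a hereditary class consists of line graphs of hypergraphs of bounded rank if and only if, for some $t$, it contains no obstruction of order $t$.
\end{theorem}

\begin{proof}
For (i), take a realization of the obstruction of degree $k$. The center of a star needs $t$ blocks. For a cocktail-party graph or a half graph, (T2) applied to the pairs $(I(x_i),I(y_i))$ gives $t<4^k$. In an obstruction of the fourth type, the cross edges inside a block $B$ form a star, so there are at most $|B|$ of them. If the obstruction has $n'$ vertices, summing over blocks gives $tn'/2\le kn'$.

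For (ii), apply Lemma~\ref{lem:two}. Write each set of the resulting cover as a union of disjoint cliques $X$ and $Y$, and let $F$ be the bipartite graph between them. Its closed sets are traces of closed sets of $G$, and a chain of traces lifts to a chain in $G$ by taking successive intersections. So $F$ has height at most $h$. It has no induced $C_4$-free subgraph of minimum degree at least $t$, since that would give an obstruction of the fourth type.

By Propositions~\ref{prop:fractional} and~\ref{prop:integral}, $F$ has a biclique cover with at most $K=K(t)$ bicliques at each vertex. Each biclique spans a clique of $G$. Add the cliques $X$ and $Y$, do this for every set of the cover, and give each isolated vertex its own block. The result realizes $G$ with degree at most $\kappa^2(K+1)$.
\end{proof}

\section{Algorithmic Interpretation and Complexity}

\subsection{Certificates for Graph Instances}

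Let $\mathcal B$ be the family returned by Algorithm~\ref{alg:recover}. It has $O(k^4n)$ incidences, and its strong independent sets are the independent sets of $G$. Deleting repeated blocks and blocks contained in others keeps both properties, so the methods of \cite{wucong} apply to it unchanged. Let $R$ be any maximal independent set, such as the output of their greedy solver, and let $\mathcal B^\star$ be the family of blocks that meet $R$.

\begin{corollary}[Covering certificate from a graph]
The family $\mathcal B^\star$ covers $V$, and
\[
|R|\le\alpha(G)\le|\mathcal B^\star|=O(k^4)\,|R|.
\]
\end{corollary}

\begin{proof}
By maximality, every vertex shares a block with a vertex of $R$. An independent set meets each block at most once, and each vertex of $R$ lies in $O(k^4)$ blocks.
\end{proof}

This certificate can be checked without trusting the NP-hard promise $\lcc(G)\le k$. It is not a new approximation ratio for independent set, where $(1/4+o(1))k$ is attainable on these graphs and is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \cite{hm}.

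\subsection{Complexity}

\begin{proposition}[Cost of recovery]
\label{prop:cost}
Algorithm~\ref{alg:recover} runs in expected time $2^{2^{O(k^2)}}n^{O(1)}$, where the exponent of $n$ is an absolute constant.
\end{proposition}

\begin{proof}
Algorithm~\ref{alg:reduce} performs at most $k^2n$ rounds, so $G^+$ has at most $n^+:=(1+mk^2)n$ nodes. Twin classes, active nodes, and critical pairs can be computed in time polynomial in $n^+$. Each exhaustive search examines at most $2^{\Delta+1}$ subsets.

Every candidate is the vertex set of a walk of length at most $2s$ in $H$. So there are at most $n^+(\Delta+1)^{2s}$ candidates, and they can be listed by enumerating these walks. Solving \eqref{eq:lp} and applying Lemma~\ref{lem:rounding} take expected time polynomial in this bound. Finally, $\Delta$ and $s$ are $2^{O(k^2)}$.
\end{proof}

\section{Conclusion}

We showed that passing from a block family to its conflict graph can be reversed, in the worst case, at a cost that is polynomial in the degree and independent of the size of the instance. We also identified the four kinds of induced subgraph that prevent a realization of bounded degree.

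The quantitative questions remain open. We do not know whether the exponent $4$ in Theorem~\ref{thm:recovery} can be lowered, or whether degree $O(k)$ is attainable. The running time is doubly exponential in $k^2$, so the algorithm is not practical as it stands. The function $g$ produced by the proof of Theorem~\ref{thm:obstructions} grows like a tower, and its true growth rate is unknown.

\end{document}
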